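# Almost linear algorithms for the $p$-median and multicut problems in trees with a small budget

Claude

*Autonomous unpublished manuscript*

**Abstract** Tamir (Top 16:114–125, 2008) solved the multicut problem in a rooted tree in nearly linear time. We consider this problem, and the location model on trees which contains it, when at most $p$ edges or facilities may be selected. For the weighted $p$-median problem on a tree with $n$ nodes, the known bounds are $O(pn^2)$ and, for fixed $p$, $O(n\log^{p+2}n)$. We give an exact algorithm running in $n\,p^{O(\sqrt{\log n}+\log p)}$ time for $p\ge2$, which is $n^{1+o(1)}$ whenever $\log p=o(\sqrt{\log n})$. For the budgeted multicut problem in a rooted tree with $K$ commodities we obtain $O(p^2(n+K)\log^4(n+K))$ time. For maximum coverage on a tree, and for the $p$-median problem with unit weights or unit lengths, we obtain $O(p^2n\log^4n)$ time. Some restriction on $p$ is necessary: assuming the Strong Exponential Time Hypothesis, the weighted $p$-median problem on trees has no $O(n^{2-\varepsilon})$ algorithm for unrestricted $p$.

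**Keywords** $p$-median · Minimum multicuts · Maximum coverage · Trees · Parametric dynamic programming

**Mathematics Subject Classification** 90B80 · 90C27 · 90C39

## 1 Introduction

Consider a rooted tree $T=(V,E)$ with $n$ nodes, edge weights $u_e\ge0$, and $K$ paths $\pi_1,\dots,\pi_K$ directed away from the root. Leaving $\pi_k$ uncut incurs a penalty $b_k\in[0,\infty]$. Given an integer $p$, the *budgeted multicut problem* is

$$\min\ \sum_{e\in E}u_ex_e+\sum_{k=1}^Kb_kz_k,$$

subject to

$$\sum_{e\in\pi_k}x_e+z_k\ge1\quad\forall k,\qquad\sum_{e\in E}x_e\le p,\qquad x_e,z_k\in\{0,1\}.\tag{1}$$

With infinite penalties and no budget, this is the multicut problem of Costa et al. (2003). Its matrix is totally balanced, and Tamir (2008) used this property to reduce the running time from quadratic to $O(K+n+\min(K,n)\log n)$. With a budget the greedy method no longer applies. (See Bentz et al. 2009 for multicuts under cardinality constraints.) We ask whether a subquadratic bound is still attainable.

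We treat the question in the following location model. Each edge of a tree has a nonnegative length in each direction, and $d(c,v)$ is the length of the path from $c$ to $v$. Node $v$ has a setup cost $o_v\in[0,\infty]$ and a nonnegative nondecreasing service cost function $f_v$. The problem is

$$\min_{S\subseteq V,\ 1\le|S|\le p}\ \Big\{\sum_{c\in S}o_c+\sum_{v\in V}f_v\big(\min_{c\in S}d(c,v)\big)\Big\}.\tag{2}$$

The *$p$-median problem* is the case $f_v(x)=w_vx$, with weights $w_v\ge0$. In its *classical* form the lengths are symmetric and the setup costs vanish. The *maximum coverage problem* is the case where each $f_v$ is a step function with one jump. Problem (1) is also a case of (2) with step functions (Sect. 4).

Kariv and Hakimi (1979) solved the $p$-median problem on a tree in $O(p^2n^2)$ time, and Megiddo et al. (1983) solved maximum coverage in $O(pn^2)$ time. Tamir (1996) obtained $O(pn^2)$ for (2) with symmetric lengths. Nearly linear bounds are known for the median problem without a budget (Shah and Farach-Colton 2002). They are also known for fixed $p$, both on rooted trees (Chrobak et al. 2001; Benkoczi et al. 2003) and on undirected trees, where Benkoczi and Bhattacharya (2005) obtained $O(n\log^{p+2}n)$. The last bound is exponential in $p$, and we know of no earlier subquadratic bound even for $p=\lceil\log n\rceil$.

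Assume throughout that $2\le p\le n$. Our main result, Theorem 3.1, solves the $p$-median problem, with arbitrary weights, lengths and setup costs, in time

$$n\,p^{O(\sqrt{\log n}+\log p)}.$$

When $p$ is any fixed power of $\log n$, this is $n^{1+o(1)}$. The bound remains $O(n^{3/2})$ up to $p=2^{c\sqrt{\log n}}$, for some constant $c>0$. For constant $p$ the bound of Benkoczi and Bhattacharya is still the better one.

For step functions, unit weights or unit lengths, we reduce the dependence on $p$ to $p^2$ (Theorem 4.1). For maximum coverage and the two unit cases, this improves upon $O(pn^2)$ for every $p=o(n/\log^4n)$. We also prove conditional lower bounds (Theorem 5.1). All algorithms are exact and deterministic, and we count arithmetic operations and comparisons at unit cost.

As in the work cited above for fixed $p$, we store the cost of a subtree as a piecewise linear function of the distance to an outside facility. Path decompositions and convex hulls are also used by Benkoczi and Bhattacharya (2005). The new ingredients are a bound on the number of linear pieces which is quasi-polynomial in $p$, and a way of moving many candidate facilities along a path within the same bound.

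Section 2 bounds the number of pieces. Sections 3 and 4 contain the algorithms, and Sect. 5 contains the lower bounds and open problems.

## 2 Min-plus expressions

A *vector* is a sequence $A=(A[0],\dots,A[p])$. We call $A[q]$ its *coefficient of degree $q$*. Coefficients are real numbers, $\infty$, or functions of one real variable. Define

$$(A\oplus B)[q]=\min\{A[q],B[q]\},\qquad(A\otimes B)[q]=\min_{0\le r\le q}\{A[r]+B[q-r]\}.$$

Both operations are associative and commutative, and $\otimes$ distributes over $\oplus$. A number or function $g$ is identified with the vector $(g,\infty,\dots,\infty)$. An empty product equals $0$.

An *expression* is a rooted tree in which each inner node has two children and is labeled $\oplus$ or $\otimes$. Each leaf carries either an affine function or a vector of constants. The *size* of an expression is its number of nodes.

Each coefficient $g$ of an expression is a minimum of finitely many affine functions, so it is concave or identically $\infty$. Let $\|g\|$ be its number of linear pieces, with $\|\infty\|=0$. Then

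$$\|\min(g,h)\|\le\|g\|+\|h\|,\qquad\|g+h\|\le\|g\|+\|h\|.\tag{3}$$

### 2.1 Bounding the number of pieces

Applying (3) node by node loses a factor of about $p$ at every level of the expression. We instead use a recursion in which each step either reduces the size by a large factor or halves the degree. These two kinds of decomposition come from the parallel evaluation of expressions (Brent 1974; Valiant et al. 1983). Halving was used to count parametric breakpoints by Gusfield (1980).

**Theorem 2.1** *Every coefficient of an expression of size $s$ has at most $s\,p^{O(\sqrt{\log s}+\log p)}$ pieces.*

*Proof* Fix an integer $L\ge2$, and put $R=(p+1)^2$. Let $c(i,j)$ be the least number such that $\|\Phi[q]\|\le c(i,j)s$ for every expression $\Phi$ of size $s\le L^i$ and every degree $q<2^j$. Clearly $c(0,j)\le1$, and (3) gives $c(i,0)\le1$. We claim that for $i,j\ge1$,

$$c(i,j)\le2R\,c(i-1,j)+18LR\,c(i,j-1).\tag{4}$$

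Let $\Phi$ have size $s\le L^i$. Repeatedly take a lowest node whose remaining subtree has more than $L^{i-1}$ nodes, mark it, and discard that subtree. Fewer than $L$ nodes are marked. Restore the tree, and also mark the lowest common ancestor of every two marked nodes. There are now fewer than $2L$ marked nodes, none of them a leaf.

The unmarked nodes form at most $4L$ connected components, each of size at most $L^{i-1}$. At most one marked node hangs directly below a component, since otherwise the component would contain a lowest common ancestor of marked nodes.

A *term* of $\Phi$ is obtained by descending from the root, entering one child of each $\oplus$ node and both children of each $\otimes$ node, and choosing one coefficient at each leaf reached. Its value is the sum of the chosen coefficients. Its degree at a reached node is the sum of the degrees chosen in the subtree of that node. Thus $\Phi[q]$ is the minimum value of a term of degree $q$ at the root.

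Let $\Phi_t$ be the subexpression rooted at $t$. Let $H_t$ be the product of the subexpressions which branch off the path from the root to $t$ at $\otimes$ nodes. Then $H_t$ has size at most $s$, and the terms reaching $t$ are those of $H_t\otimes\Phi_t$.

Consider a term of degree $q\ge1$. The nodes where its degree exceeds $q/2$ form a path starting at the root. Let $g$ be the last node of this path.

Suppose first that $g$ is marked. Then $g$ is a $\otimes$ node, with children $h,h'$, and the term is one of those of

$$H_g[a]+\Phi_h[b]+\Phi_{h'}[q-a-b],\qquad a,\ b,\ q-a-b\le q/2.\tag{5}$$

Suppose next that $g$ lies in a component $U$ with top node $t$. If a marked node $h$ hangs below $U$, distributivity gives $\Phi_t=A\oplus(B\otimes\Phi_h)$. Here $A$ is obtained by substituting $\infty$ for $\Phi_h$ and simplifying its parent. The expression $B$ is the product of the factors branching off the path from $t$ to $h$. Both have size at most $|U|$. If there is no such $h$, put $A=\Phi_t$.

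The degree of the term at $t$ exceeds $q/2$. Its degree at $h$, if $h$ is reached, is at most $q/2$, because $h$ is not an ancestor of $g$. Hence the term is one of those of

$$H_t[a]+A[q-a]\quad\text{or}\quad H_t[a]+B[q-a-b]+\Phi_h[b],\qquad a,b\le q/2.\tag{6}$$

Every term of (5) or (6) is a term of $\Phi$ of degree $q$. Therefore $\Phi[q]$ is the minimum of all these functions.

Now let $q<2^j$. Each of the at most $6L$ marked nodes and components contributes at most $R$ functions of each displayed form. By (3), the coefficients of degree at most $q/2$ account for at most $6L\cdot3R\cdot c(i,j-1)s$ pieces. The coefficients of the expressions $A,B$ account for at most $\sum_U2R\,c(i-1,j)|U|$ pieces. This proves (4).

Induction on $i+j$ gives $c(i,j)\le(4R)^i(36LR)^j$. For $s\ge2$, take $i=\lceil\sqrt{\log_2s}\rceil$, $L=2^i$ and $j=\lfloor\log_2p\rfloor+1$. Each of $(4R)^i$, $L^j$ and $(36R)^j$ is then $p^{O(\sqrt{\log s}+\log p)}$. □

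## 3 Solving the $p$-median problem on a tree

We describe the algorithm for the general problem (2), since it is used again in Sect. 4. Root the tree. By adding $O(n)$ nodes with $o_v=\infty$ and $f_v=0$, joined by edges of length zero, we may assume that each node has at most two children. Let $T_v$ be the subtree rooted at $v$.

A *districting* is a partition into connected sets, called districts, each containing a designated *center*. A district with center $c$ costs $o_c+\sum_vf_v(d(c,v))$, the sum being over its nodes.

Given a solution $S$ of (2), assign each node to a nearest member of $S$, breaking ties by a fixed order. If $v$ is assigned to $c$, then by the triangle inequality so is every node on the path from $c$ to $v$. The nonempty classes therefore form a districting, which costs no more than $S$. Conversely, the centers of a districting form a solution which costs no more than the districting. Hence (2) is the minimum cost of a districting with at most $p$ districts.

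We use three vectors, in which the degree counts the centers in $T_v$:

- $C_v[q]$ is the minimum cost of a districting of $T_v$.
- $E_v(c)[q]$ is the same minimum when the district of $v$ must have center $c\in T_v$.
- $F_v(x)[q]$ is the minimum when the district of $v$ may instead be served by an outside center at distance $x$ from $v$, which is neither counted nor paid for.

Let $O_v=(\infty,o_v,\infty,\dots,\infty)$, and let $w,w'$ range over the children of $v$. Then

$$\begin{aligned}
F_v(x)&=C_v\oplus\Big(f_v(x)\otimes\bigotimes_wF_w\big(x+d(v,w)\big)\Big),\\
E_v(v)&=O_v\otimes f_v(0)\otimes\bigotimes_wF_w\big(d(v,w)\big),\\
E_v(c)&=E_w(c)\otimes f_v\big(d(c,v)\big)\otimes\bigotimes_{w'\ne w}F_{w'}\big(d(c,w')\big)\qquad(c\in T_w),\\
C_v&=\bigoplus_{c\in T_v}E_v(c).
\end{aligned}\tag{7}$$

The optimal value is the smallest coefficient of $C$ at the root.

Partition the nodes into heavy paths, so that every path to the root meets $O(\log n)$ of them (Sleator and Tarjan 1983). We process these paths from the bottom up. Let $v_1,\dots,v_m$ be one of them, listed upward from its leaf. Let $V_i$ consist of $v_i$ and the subtree of its child $v_i'$ off the path, if there is one. Put

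$$G_i(x)=f_{v_i}(x)\otimes F_{v_i'}\big(x+d(v_i,v_i')\big),$$

omitting the second factor if $v_i'$ does not exist.

A center $c$ serving upward along the path is described by $\xi_c=d(c,v_m)$. A center serving downward is described by $\eta=d(c,v_1)$. For an interval $B$ of indices, let $V_B=\bigcup_{i\in B}V_i$, and define

$$\begin{aligned}
P_B(\xi)&=\bigotimes_{i\in B}G_i\big(\xi-d(v_i,v_m)\big),\\
Q_B(\eta)&=\bigotimes_{i\in B}G_i\big(\eta-d(v_i,v_1)\big),\\
A_B(\eta)&=\bigoplus_{i\in B}C_{v_i}\otimes Q_{[i+1,\max B]}(\eta).
\end{aligned}$$

Only nonnegative distances matter, so we extend $f_v$ to negative arguments linearly in the median case, and by a constant for step functions. Unrolling (7) gives

$$F_{v_i}\big(\eta-d(v_i,v_1)\big)=A_{[1,i]}(\eta)\oplus Q_{[1,i]}(\eta),\tag{8}$$

$$E_{v_j}(c)=E_{v_i}(c)\otimes P_{[i+1,j]}(\xi_c)\qquad(c\in T_{v_i},\ i\le j).\tag{9}$$

If $B$ consists of a lower interval $B'$ and an upper interval $B''$, then

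$$P_B=P_{B'}\otimes P_{B''},\quad Q_B=Q_{B'}\otimes Q_{B''},\quad A_B=A_{B''}\oplus(Q_{B''}\otimes A_{B'}).\tag{10}$$

Call the intervals obtained by repeatedly halving $[1,m]$ *blocks*. Initialize each $C_{v_i}$ to $\infty$, and apply the following procedure to $[1,m]$. When it finishes a block $B$, it has computed $P_B,Q_B,A_B$ as lists of pieces. It has also computed $E_{v_{\max B}}(c)$ for all $c\in V_B$.

**The Block Algorithm:**

*Step 1.* If $B=\{i\}$, compute $E_{v_i}(c)$ for each $c\in V_i$ by (7). Obtain the required value of $F_{v_{i-1}}$ from (8) and (10), by evaluating the $O(\log n)$ finished blocks which partition $[1,i-1]$. Combine these vectors into $C_{v_i}$ by $\oplus$, form $P_B,Q_B,A_B$, and return.

*Step 2.* Process the lower half $B'$.

*Step 3 (transfer).* For every $j$ in the upper half $B''$, combine into $C_{v_j}$ the vector

$$\bigoplus_{c\in V_{B'}}E_{v_{\max B'}}(c)\otimes P_{[\min B'',j]}(\xi_c).\tag{11}$$

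*Step 4.* Process $B''$. Multiply the vector of each $c\in V_{B'}$ by $P_{B''}(\xi_c)$, and apply (10).

For $i<j$, exactly one block has $i$ in its lower half and $j$ in its upper half. Its transfer precedes Step 1 for $\{j\}$. By (9), $C_{v_j}$ is therefore correct at the end of that step. When $[1,m]$ is finished, (8) supplies $F_{v_m}$ to the heavy path above.

**Lemma 3.1** *Give each node an integer size $s_v\ge1$. Let $s$ be the total size, and let $s_B$ be the total over $V_B$. Suppose that each coefficient stored for a block $B$ has $O(\rho s_B)$ pieces, where $\rho\ge1$. Then, apart from the transfers, an optimal solution is found in $O(\rho p^2s\log^3(\rho s))$ time. Moreover, $\sum_Bs_B=O(s\log^2n)$.*

*Proof* A node lies in $V_B$ for $O(\log n)$ blocks on each of $O(\log n)$ heavy paths. This gives the last assertion.

A product in (10) takes $O(\rho p^2s_B\log p)$ time: form the $O(p^2)$ sums of coefficients, and compute each minimum by pairwise merging. Evaluating a stored vector at a point and multiplying by it takes $O(p^2\log(\rho s))$ time. In Steps 1 and 4 this is done $O(\log^2n)$ times for each node $c$.

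To recover a solution, record with each $C_v[q]$ a center $c$ attaining it. Given $v,q,c$, evaluate (7) on $T_v$ for this single center, using the stored vectors $C$. Tracing back yields the district of $c$ and the degrees assigned to the subtrees below it, on which we recur. A vector at node $u$ is infinite in degrees above $|T_u|$. By the standard bound for such convolutions on a tree (Tamir 1996), one evaluation takes $O(pn)$ time. There are at most $p$ districts. □

In the median case, regard the vectors $C_v$ as constant leaves. By the first line of (7), each of $P_B,Q_B,A_B$ is then an expression of size $O(|V_B|)$, for any interval $B$. By Theorem 2.1, its coefficients have $O(\rho|V_B|)$ pieces, where

$$\rho=p^{O(\sqrt{\log n}+\log p)}.\tag{12}$$

It remains to evaluate (11) without examining every pair $(c,j)$.

**Lemma 3.2** *For the $p$-median problem, the transfer of a block $B$ takes $|V_B|\,p^{O(\sqrt{\log n}+\log p)}$ time.*

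*Proof* For a finite set $Z$ of points $(\xi,y)$ and a function $g$, let $Z+g=\{(\xi,y+g(\xi)):(\xi,y)\in Z\}$. If $g$ is concave, the minimum of $y+g(\xi)$ over $Z$ is attained at a vertex of the lower convex hull of $Z$. All the functions that we add are concave, so only lower hulls need be kept.

Store a hull in a balanced search tree, in which each node carries an affine function to be added to all the points below it. Use path copying (Driscoll et al. 1989), so that operations leave their operands intact. Splitting, concatenating, accessing a point and adding an affine function each take $O(\log n)$ time. Two hulls separated by a vertical line are merged by finding their common tangent (Overmars and van Leeuwen 1981). Nested binary search does this in $O(\log^3n)$ time.

It follows that the hull of $Z+g$ can be obtained from that of $Z$ in $O(\|g\|\log^3n)$ time. Split it at the breakpoints of $g$, add the appropriate affine function to each part, and merge the parts from left to right.

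We define a procedure $\mathrm{Pass}(D,r,Z)$, where $D$ is a block, $r$ is a degree and $Z$ is a hull. For each $j\in D$ and $q\le p-r$, it must lower $C_{v_j}[r+q]$ to

$$\min_{(\xi,y)\in Z}\big\{y+P_{[\min D,j]}[q](\xi)\big\},$$

if this value is smaller. The transfer consists of the calls $\mathrm{Pass}(B'',r,Z_r)$ for $0\le r\le p$. Here $Z_r$ is the hull of the finite points $(\xi_c,E_{v_{\max B'}}(c)[r])$, $c\in V_{B'}$.

If $D=\{j\}$, find the lowest point of $Z+P_D[q]$ for each finite coefficient $P_D[q]$.

Otherwise, let $\ell=\lceil\sqrt{\log_2n}\rceil$. Partition $D$ into at most $2^\ell$ blocks by $\ell$ rounds of halving. For each such block $D'$, compute $P_{[\min D,\min D'-1]}$ by successive multiplication. For each finite coefficient $g$ of this vector, of degree $q\le p-r$, call $\mathrm{Pass}(D',r+q,Z')$, where $Z'$ is the hull of $Z+g$. This is correct because

$$P_{[\min D,j]}=P_{[\min D,\min D'-1]}\otimes P_{[\min D',j]}\qquad(j\in D').$$

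Excluding its recursive calls, a call on $D$ takes $O(2^\ell\rho p^2|V_D|\log^3n)$ time. The blocks at recursion depth $t$ are disjoint, and each receives at most $(p+1)^{t+1}$ calls. The depth is $O(\sqrt{\log n})$. Summing, and using (12), proves the bound. □

**Theorem 3.1** *For $2\le p\le n$, the $p$-median problem on a tree, with arbitrary nonnegative weights, lengths and setup costs, is solvable in $n\,p^{O(\sqrt{\log n}+\log p)}$ time.*

*Proof* Apply Lemma 3.1 with $s_v=1$ and $\rho$ as in (12), and sum the bound of Lemma 3.2 over all blocks. □

## 4 Solving the budgeted multicut and covering problems

When a block can distinguish only a few outside centers, most candidates can be discarded during a transfer. The dependence on $p$ then becomes polynomial.

**Theorem 4.1** *Problem (2) is solvable in $O(p^2s\log^4s)$ time in each of the following cases.*

(a) *The functions $f_v$ are step functions with $J$ jumps in total, and $s=n+J$.*

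(b) *$f_v(x)=w_vx$, the weights are integers, and $s=n+\sum_vw_v$.*

(c) *$f_v(x)=w_vx$, the lengths are integers, and $s$ is $n$ plus the sum of the lengths of all edges in both directions.*

*Proof* Let $s_v-1$ be, respectively, the number of jumps of $f_v$, the weight $w_v$, or the sum of the two lengths of the edge above $v$ (zero at the root). We show that Lemma 3.1 applies with $\rho=1$, and that the transfer of $B$ takes $O(p^2s_B\log^2s)$ time. Summing over the blocks then gives the theorem.

We implement a transfer by a recursion whose arguments are a block $D$ and lists of points $Z_0,\dots,Z_p$. For all $j\in D$ and all $q$, it computes

$$\min_{r\le q}\ \min_{(\xi,y)\in Z_r}\big\{y+P_{[\min D,j]}[q-r](\xi)\big\}.\tag{13}$$

Initially $D=B''$, and $Z_r$ lists the finite points $(\xi_c,E_{v_{\max B'}}(c)[r])$, $c\in V_{B'}$.

A call first *thins* each list to $O(s_D)$ points, as described below. If $D$ is a singleton, it evaluates (13) directly. Otherwise it recurs on the lower half $D'$ with the same lists, and on the upper half with the finite points of

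$$Z_q'=\bigcup_{r\le q}\big(Z_r+P_{D'}[q-r]\big).$$

These lists have $O(p^2s_D)$ points in total. Forming and thinning them takes $O(p^2s_D\log s)$ time. The recursion has $O(\log n)$ levels, which gives the claimed transfer time.

(a) Each jump of a function $f_v$, $v\in V_D$, occurs at one value of $\xi$. These values, and the open intervals which they determine, form $O(s_D)$ cells. Every coefficient of every $P_{[\min D,j]}$ is constant on each cell. It therefore suffices to keep a lowest point of each list in each cell. The same argument, also applied to $\eta$, bounds the numbers of pieces.

(b) Each coefficient formed from $V_D$ is a minimum of affine functions whose slopes are sums of weights of distinct nodes in $V_D$. These slopes are integers in $[0,s_D]$, so there are at most $s_D+1$ pieces. For each such slope $w$, keep a point of the list minimizing $y+w\xi$. This preserves (13), and it requires one sweep of the lower hull.

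(c) Here we compute upper bounds which suffice for an optimal solution. A center outside $V_D$ enters $V_D$ at $v_{\min D}$ in the case of $P_D$, and at $v_{\max D}$ in the case of $Q_D$ and $A_D$. Call an argument $\xi$ or $\eta$ *near* if the corresponding distance to the entry node is in $\{0,\dots,s_D\}$.

In each stored coefficient of positive degree, retain one minimizing affine function for each near argument. In $A_D$ also retain the constant term $C_{v_{\max D}}$. Coefficients of degree zero are affine or infinite, and are kept exactly. Thus there are $O(s_D)$ pieces.

To thin a list, keep a lowest point at each near argument. Also keep, for each $j\in D$, a point minimizing $y+w\xi$, where $w$ is the slope of $P_{[\min D,j]}[0]$.

Every finite value computed is the cost of an actual partial districting, so the final value is at least the optimum. For the converse, fix an optimal districting in which every node is assigned to a nearest center. Suppose that the district of a center $c\notin V_D$ contains the entry node $v$, and that $V_D$ contains a center $c'$. Then

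$$d(c,v)\le d(c',v)\le s_D.$$

Hence, whenever the fixed districting uses a stored coefficient, it uses degree zero, the retained constant term, or a near argument. Discarding the other affine functions does not raise the value above that of the fixed districting.

Next, consider the point representing $c$ in a transfer to $j\in D$, where $v_j$ is the top of its district. If $\xi_c$ is near, thinning keeps a point with the same abscissa and no larger ordinate. Otherwise the fixed districting has degree zero on $[\min D,j]$. The second thinning rule then keeps a point which is no worse for this degree zero product, and it does so again in each subsequent call.

By induction along the computation, each value used by the fixed districting is at most the cost of the corresponding part of it. The final value is therefore optimal, and the recovery in Lemma 3.1 produces a solution costing no more. □

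**Corollary 4.1** *The budgeted multicut problem (1) on a rooted tree is solvable in $O(p^2(n+K)\log^4(n+K))$ time. The maximum coverage problem on a tree, and the $p$-median problem on a tree with unit weights or unit lengths, are solvable in $O(p^2n\log^4n)$ time.*

*Proof* Only (1) needs an explanation. Give each edge length $1$ downward and $n$ upward. Let $o_v$ be the weight of the edge entering $v$, with $o_v=\infty$ at the root. If $\pi_k$ ends at $t_k$ and has $|\pi_k|$ edges, add to $f_{t_k}$ the function which equals $0$ for $x<|\pi_k|$ and $b_k$ otherwise.

We have $d(c,t_k)<|\pi_k|$ exactly when the edge entering $c$ belongs to $\pi_k$. Thus Theorem 4.1(a) finds the best nonempty cut, which we compare with the empty one. □

## 5 Lower bounds and open problems

### 5.1 The dependence on the budget

The *orthogonal vectors problem* asks whether two sets of $N$ vectors in $\{0,1\}^\kappa$ contain an orthogonal pair, one vector from each set. The Strong Exponential Time Hypothesis (SETH) implies that no algorithm solves it in $N^{2-\varepsilon}\kappa^{O(1)}$ time, for any $\varepsilon>0$, even when $\kappa=O(\log^2N)$ (Williams 2005).

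Our reduction communicates one vector to all branches of a tree through a distance, and the other through the budget. To force several integers to be equal by means of their sum and their sum of squares, we use Behrend's convexity device, as do Abboud et al. (2014).

**Theorem 5.1** *Assume SETH, and fix $\varepsilon>0$ and $0<\gamma\le1$.*

(a) *The $p$-median problem on trees with setup costs has no $O((np)^{1-\varepsilon})$ algorithm, even for symmetric lengths, weights in $\{0,1,2,3\}$ and $p=n^{\gamma+o(1)}$.*

(b) *The classical weighted $p$-median problem on trees, with $p$ part of the input, has no $O(n^{2-\varepsilon})$ algorithm.*

*Proof* Take vectors $X_1,\dots,X_a$ and $Y_1,\dots,Y_b$ of dimension $\kappa$, and put $Y_0=0$. By appending complements to the first set and zeros to the second, we may assume that each $X_j$ has the same number $h$ of ones. Let $M$ be a sufficiently large integer, polynomial in $a,b,\kappa$. We construct a tree from three kinds of parts. Unspecified weights are zero, and unspecified setup costs are infinite.

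*The selector.* A node $z$ has weight $1$. For $x=1,\dots,a$, a node $e_x$ is joined to $z$ by an edge of length $M+2x$. Its setup cost is $\kappa(a-x)^2+2(a-x)+1$.

*The branches.* For $i=1,\dots,\kappa$, there is a path $z,u_{ia},\dots,u_{i1}$ with edges of length $M^2$. Node $u_{i1}$ has weight $2$, and the other nodes $u_{ij}$ have weight $1$. A node $c_{ij}$, with setup cost $jM+j^2$, is joined to $u_{ij}$ by an edge of length $d(z,u_{ij})$. Further, *tips* $l_{i1},\dots,l_{ib}$ are joined to $u_{i1}$ by edges of length $(a+1)M^2$. The weight and setup cost of $l_{it}$ are

$$w_{it}=2+Y_t[i]-Y_{t-1}[i]\qquad\text{and}\qquad w_{it}\,d(z,l_{it})-(2t-1).$$

*The counter.* A node $z'$ of weight $1$ is joined to $z$ by an edge of length $M^2$. For $r=1,\dots,b$, a node $g_r$ is joined to $z'$ by an edge of length $2r$. Its setup cost is $\kappa(b-r)^2+2(b-r)+1$. Finally, $\kappa b$ tips, each with weight $1$ and setup cost $M$, are joined to $z'$ by edges of length $M$.

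Set $p=\kappa b+\kappa+2$. The tree has $\Theta(\kappa(a+b))$ nodes. Call the selected nodes *open*.

Subtract from the objective the setup costs of all tips, and the weighted distances from $z$ to all nodes $u_{ij}$. This changes it by a constant. Let $v$ be $z$ or a weighted branch node, and let $c\ne v$ have finite setup cost. The excess $d(c,v)-d(z,v)$ is

- $0$, if $c=c_{ij}$ and $v$ is one of $u_{i1},\dots,u_{ij}$ or a tip of branch $i$;
- $M+2x$, if $c=e_x$;
- at least $M^2$ in every other case.

After the subtraction, a node $u_{ij}$ pays its weighted excess, and an open tip pays nothing. A closed tip $l_{it}$ pays $2t-1$ plus its weighted excess. A closed counter tip pays the distance from $z'$ to its nearest open node. All payments are nonnegative.

Node $z$ pays at least $M$, and at least $2M$ if no $e_x$ is open. In each branch, the nodes $u_{ij}$ and $c_{ij}$ together pay at least $aM$. They pay at least $(a+1)M$ unless exactly one $c_{ij}$ is open. Node $z'$ pays at least $M$ if no $g_r$ is open.

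On the other hand, opening only $e_1$, $g_1$ and all the nodes $c_{i1}$ costs $(\kappa a+1)M+O(\kappa(a+b)^2)$. For large $M$, an optimal solution therefore opens exactly one node $c_{ij_i}$ in each branch, some $e_x$ and some $g_r$. It opens only one node of each of the last two kinds, since a more distant one is useless and has positive cost.

Let $y_i$ be the number of closed tips in branch $i$, and let $y_0$ be their number in the counter. The budget says that $y_0+\sum_iy_i\ge\kappa b$. The payments are

$$\begin{aligned}
&M+2a+1+\kappa(a-x)^2&&\text{for the selector},\\
&aM+a^2-(a-x)^2+(j_i-x)^2&&\text{for branch } i\text{, without its tips},\\
&2b+1+\kappa(b-r)^2+2ry_0&&\text{for the counter}.
\end{aligned}$$

The tips of branch $i$ pay at least $y_i^2$, with equality exactly when the first $y_i$ of them are closed. In that case the total is, up to an additive constant,

$$\sum_i(j_i-x)^2+\sum_i(y_i-r)^2+2r\Big(y_0+\sum_iy_i-\kappa b\Big).$$

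Thus the optimal solutions are those with $j_i=x$, $y_i=r$ and $y_0=\kappa(b-r)$, for an arbitrary pair $(x,r)$. Each opens exactly $p$ nodes.

We now perturb the instance. Lengthen the edge at $c_{ij}$ by $\delta X_j[i]$. Add $\delta h(a-x)$ to the setup cost of $e_x$, and $2\delta h(b-r)$ to that of $g_r$. Choose an inverse polynomial $\delta>0$ so small that no solution's cost increases by as much as $1$. The unperturbed costs are integers, so every new optimum is an old one.

In the solution indexed by $(x,r)$, node $c_{ix}$ serves total weight $x+1+2r+Y_r[i]$. The cost of this solution therefore increases by

$$\delta\big(h(a+2b+1)+\langle X_x,Y_r\rangle\big).$$

Hence the optimal value reveals whether there is an orthogonal pair.

To prove (a), take $a=N$, and split the second set of $N$ vectors into groups of size $b=\lceil N^\gamma\rceil$, repeating vectors if necessary. An $O((np)^{1-\varepsilon})$ algorithm, applied to each group, would take $N^{2-\varepsilon}\kappa^{O(1)}$ time in total.

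For (b), take $a=b=N$ and eliminate the setup costs as follows. Let $\Delta$ exceed the diameter of the tree, and let $W$ be its total weight. Let $H$ exceed $2\Delta W$ plus the sum of the finite setup costs. At each node $v$ with finite $o_v$, attach a path $v,v',v''$ with two edges of length $\Delta$, and increase the budget by one. Give $v'$ weight $(H-o_v)/\Delta$, and give $v''$ a polynomially large weight which forces it to be open. Allow every node to be opened at no cost.

Each $v'$ now pays $0$ if open and $H-o_v$ otherwise. By the choice of $H$, the remaining $p$ facilities are all placed at nodes $v'$. If they correspond to a set $S$ of original nodes, each original node $u$ is served from distance $\Delta+\min_{v\in S}d(v,u)$. The new objective is therefore the old one plus a known constant. The new tree has $O(\kappa N)$ nodes, which proves (b). □

### 5.2 Open problems

For arbitrary weights and lengths, our dependence on $p$ is quasi-polynomial. Theorem 3.1 gives a subquadratic algorithm up to $p=2^{c\sqrt{\log n}}$, whereas Theorem 5.1 gives a quadratic lower bound only for $p=n^{1-o(1)}$. We do not know whether $n^{2-\varepsilon}p^{O(1)}$ time is attainable, or how far Theorem 2.1 can be improved.

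For bounded integer weights with setup costs, the upper bound $O(p^2n\log^4n)$ and the conditional lower bound $(np)^{1-o(1)}$ differ essentially by a factor $p$. This factor comes from the min-plus convolution of two vectors.

## References

Abboud A, Lewi K, Williams R (2014) Losing weight by gaining edges. In: Proceedings of ESA 2014. LNCS, vol 8737. Springer, pp 1–12

Benkoczi R, Bhattacharya B (2005) A new template for solving $p$-median problems for trees in sub-quadratic time. In: Proceedings of ESA 2005. LNCS, vol 3669. Springer, pp 271–282

Benkoczi R, Bhattacharya B, Chrobak M, Larmore LL, Rytter W (2003) Faster algorithms for $k$-medians in trees. In: Proceedings of MFCS 2003. LNCS, vol 2747. Springer, pp 218–227

Bentz C, Costa M-C, Derhy N, Roupin F (2009) Cardinality constrained and multicriteria (multi)cut problems. J Discrete Algorithms 7:102–111

Brent RP (1974) The parallel evaluation of general arithmetic expressions. J ACM 21:201–206

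Chrobak M, Larmore LL, Rytter W (2001) The $k$-median problem for directed trees. In: Proceedings of MFCS 2001. LNCS, vol 2136. Springer, pp 260–271

Costa M-C, Létocart L, Roupin F (2003) A greedy algorithm for multicut and integral multiflow in rooted trees. Oper Res Lett 31:21–27

Driscoll JR, Sarnak N, Sleator DD, Tarjan RE (1989) Making data structures persistent. J Comput Syst Sci 38:86–124

Gusfield D (1980) Sensitivity analysis for combinatorial optimization. PhD dissertation, University of California, Berkeley

Kariv O, Hakimi SL (1979) An algorithmic approach to network location problems. II: The $p$-medians. SIAM J Appl Math 37:539–560

Megiddo N, Zemel E, Hakimi SL (1983) The maximum coverage location problem. SIAM J Algebraic Discrete Methods 4:253–261

Overmars MH, van Leeuwen J (1981) Maintenance of configurations in the plane. J Comput Syst Sci 23:166–204

Shah R, Farach-Colton M (2002) Undiscretized dynamic programming: faster algorithms for facility location and related problems on trees. In: Proceedings of SODA 2002, pp 108–115

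Sleator DD, Tarjan RE (1983) A data structure for dynamic trees. J Comput Syst Sci 26:362–391

Tamir A (1996) An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs. Oper Res Lett 19:59–64

Tamir A (2008) Improved algorithms for the multicut and multiflow problems in rooted trees. Top 16:114–125

Valiant LG, Skyum S, Berkowitz S, Rackoff C (1983) Fast parallel computation of polynomials using few processors. SIAM J Comput 12:641–644

Williams R (2005) A new algorithm for optimal 2-constraint satisfaction and its implications. Theor Comput Sci 348:357–365
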